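\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\Em}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cor}[1]{\langle x_ux_v\rangle_{#1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corol}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Sparsistent Estimation of Rapidly Varying\\ Markov Random Fields: A Girth Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for time-varying Markov random fields usually require smooth or
piecewise constant parameters, so that nearby observations can be pooled. We
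determine how much motion can be tolerated when the goal is the graph. One
observation is drawn at each of $n$ times from an Ising model on $p$ nodes. The
degree is bounded, and each coupling is bounded, keeps its sign and moves by up
to $\rho$ per step. On graphs of girth at least $g$, the smallest edge strength
that permits recovery is of order
\[
 \sqrt{\frac{\log p}{n}}+\rho^{\,g-1}.
\]
An algorithm attains this order in time $O(np^2\log n)$, at any fixed
temperature and without incoherence conditions, and it allows edges to appear
and vanish. Hence the rate of the static problem survives for couplings of
H\"older exponent $1/4$ on arbitrary graphs, and $1/(2g-2)$ in general. The
lower bound comes from an identity by which fluctuating couplings reproduce an
absent edge exactly. For a single edge, this identity gives the exact limit of
identification in terms of a ferromagnetic two-point function.
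\end{abstract}

\section{Introduction}
\label{intro}

A time-varying Markov random field describes a system whose interactions evolve
while it is being observed. Often there is only one observation per time point,
so some information has to be shared across time. The usual device is to assume
that the parameters are nearly constant over a long window. In many
applications, however, the wiring is much more persistent than the weights.
\begin{itemize}
\item {\it Gene regulation.} A transcription factor may activate the same
  targets throughout a developmental stage, while the strength of the activation
  differs from one measurement to the next.
\item {\it Financial markets.} A business relation between two firms may last
  for years, while its effect on their daily returns follows a rough path.
\item {\it Legislatures.} An alliance may last for a session, while its
  influence depends on the bill under discussion.
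\end{itemize}
This suggests a basic question. How fast may the weights move before the graph
can no longer be recovered?

Our starting point is the work of \citet{KX}. They analyze the kernel-weighted
$\ell_1$-penalized logistic regression of \citet{KSAX} for the time-varying Ising
model with $p$ nodes, degree $s$ and $n$ time points. Their guarantee concerns
the graph at a given instant. It requires edge strengths of order
$n^{-1/3}\sqrt{s\log p}$, an incoherence condition, and two bounded time
derivatives of all couplings and covariances. They leave open the question of
necessary conditions.

We give necessary and sufficient conditions for bounded degree, and they involve
the cycles of the graph. Suppose that the couplings keep their signs and move by
$\rho$ per step, and that no cycle is shorter than $g$. Then the recovery
threshold is of order $\sqrt{\log p/n}+\rho^{g-1}$. The first term is the
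threshold for $n$ identically distributed observations. The second is the entire
cost of the motion. The parameter $\rho$ need not tend to zero, so the graph can
be learned from $O(\log p)$ observations even when the individual values of the
couplings cannot be estimated consistently.

The exponent has a simple origin. If all $g-1$ couplings along a path fluctuate
in a coordinated way, the data have \emph{exactly} the law of a static model in
which the ends of the path are joined by an edge of strength about
$(\rho/2)^{g-1}$. The harder task is to show that nothing worse can happen.
Pooling leaves an error of order $\rho$, and comparing two consecutive
observations leaves in general an error of order $\rho^2$. We condition a short
block of observations on an orthogonal pattern of sign changes. This cancels the
unknown couplings near a pair of nodes, however strong they are, and leaves an
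Ising model whose nearby couplings are the \emph{increments}. A spurious
correlation must then pay one increment for each edge of a path.

The static problem is well understood \citep{RWL,SW,Bresler,VMLC,KM}. There,
large girth has been combined with correlation decay to justify simple
algorithms \citep{NBSS}, but for bounded degree and couplings it does not change
the order of the threshold. Time-varying models have been studied under
smoothness \citep{ZLW,KX,FG} and under piecewise constancy \citep{AX,KX12}. The
closest result is that of \citet{TAJ}, who recover a common Gaussian graph from
its average edge strengths by exhaustive search. They assume that the
distribution is exactly constant on known blocks, so the drift term does not
arise. An elbow at smoothness $1/4$ is familiar in problems with a rough nuisance
function \citep{WBCL,RTLV}, and our case $g=3$ is a counterpart of it.
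\citet{BMS} observed that unknown observation noise can make a path and a
triangle indistinguishable. We know of no earlier result in which the required
time regularity depends on the graph.

We borrow several tools. Conditioning on the product of two spin configurations
goes back to \citet{Ginibre}, the bond representation to \citet{ES}, and gauge
averaging to \citet{Nishimori}. Our screening step follows the idea of
\citet{Bresler} of building a superset of a neighborhood greedily and bounding
its size with a potential.

Section~\ref{model} sets up the model and Section~\ref{estimation} describes the
estimator. The theorems are stated in Section~\ref{theory} and proved in
Section~\ref{proof}, with supporting lemmas proved in the appendix.
Section~\ref{numerics} gives a worked example.

\section{The Model}
\label{model}

Let $V=\{1,\dots,p\}$ with $p\ge2$. For a pair $e=uv$ write $x_e=x_ux_v$. As in
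\citet{KX}, we observe independent vectors $X^1,\dots,X^n\in\{-1,1\}^p$, where
$X^t$ has the law
\begin{equation}
 \Pm_{\theta^t}(x)=\frac1{Z(\theta^t)}\exp\Big(\sum_e\theta_e^tx_e\Big).
\end{equation}
We write $\langle\cdot\rangle_\theta$ for expectation under $\Pm_\theta$.

Let $G=(V,E)$ consist of the pairs with $\theta_e^t\ne0$ for at least one $t$,
and let $N(u)$ be the neighborhood of $u$ in $G$. The {\it strength} of a pair is
\[
 \bar\theta_e=\frac1n\sum_{t=1}^n|\theta_e^t|.
\]
An edge is {\it sign-stable} if $\theta^t_e\ge0$ for all $t$ or $\theta_e^t\le0$
for all $t$. Such an edge may switch on and off. We want to report every edge of
strength at least $\kappa$, with its sign, and no pair outside $E$. The times
$1,\dots,n$ may be a window of a longer series, and Corollary~\ref{cor:track}
uses sliding windows to follow a changing graph.

\section{Estimation Procedure}
\label{estimation}

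The procedure takes as input a target strength $\kappa$, a degree bound $s$, a
bound $w$ on the total coupling at a node, and a girth bound $g$. It uses the
constants
\begin{gather*}
 q=g-1,\qquad k=\lceil q/2\rceil,\qquad r=2k,\qquad \nu=1-\tanh^2w,\qquad
 c_0=\frac1s\Big(\frac{\nu^2}{4s^2}\Big)^r,\\
 K=\lfloor4^{r+1}s/c_0\rfloor+1,\qquad L=2K+1+(q+1)s^q.
\end{gather*}
Let $m$ be the smallest power of two that is at least
$\max\{L,\,24k^24^r2^K/c_0\}$. None of these constants depends on $n$, $p$ or
$\kappa$. Divide time into $B=\lfloor n/m\rfloor$ consecutive blocks of length
$m$ and discard the remainder. The first time in block $b$ is $t_b$, and $\Av$
denotes the average over blocks.

\paragraph{Screening.}
Fix a node $u$, a set $S\subseteq V\setminus\{u\}$ and a node
$v\notin S\cup\{u\}$. Equip $\mathbb R^b$ with the inner product
$(y,y')=m^{-1}\sum_{t\in b}y_ty'_t$. Let $\Pi_S$ be the orthogonal projection
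onto vectors that are constant on each {\it stratum}
$\{t\in b:X_S^t=\zeta\}$. Split that stratum according to $X_v^t$ into cells
$I_\zeta^\pm$ of sizes $n_\zeta^\pm$. The between-cell sum of squares is
\begin{equation}\label{eq:gain}
 \|(\Pi_{S\cup v}-\Pi_S)y\|^2=\sum_\zeta\ \sum_{i,i'\in I_\zeta^+}\
 \sum_{j,j'\in I_\zeta^-}
 \frac{(y_i-y_j)(y_{i'}-y_{j'})}{m\,n_\zeta^+n_\zeta^-(n_\zeta^++n_\zeta^-)}.
\end{equation}
Raise the right side to the power $k$, expand, and delete each term whose $4k$
time indices are not all distinct. Call the resulting polynomial $\Psi_b(y)$, and
put
\[
 U_u(S,v)=\Av\Psi_b\big((X_u^t)_{t\in b}\big).
\]
This statistic measures how much $X_v$ helps to predict $X_u$ given $X_S$, when
each block may use its own predictor.

\paragraph{Orthogonal matching.}
Let $\mathcal H\subset\{-1,1\}^m$ be the set of rows of the Sylvester--Hadamard
matrix. These are $m$ orthogonal vectors, each with first entry $1$. A
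{\it design} on $S\subseteq V$ assigns a vector $h_a\in\mathcal H$ to each
$a\in S$. Block $b$ {\it matches} the design on the event
\[
 \Omega_b(h)=\big\{(X_a^tX_a^{t_b})_{t\in b}=h_a\text{ for all }a\in S\big\}.
\]
For $u,v\in S$ define the score
\begin{equation}\label{eq:score}
 T(h;u,v)=\Av\big[\one_{\Omega_b(h)}X_u^{t_b}X_v^{t_b}\big].
\end{equation}

Algorithm~\ref{alg} first finds a bounded list of candidate neighbors for each
node. It then adds edges from strong to weak. Each edge that it finds enlarges
the later designs, which reduces their bias.

\begin{algorithm}[t]
\caption{Graph recovery by orthogonal matching}\label{alg}
\begin{algorithmic}[1]
\FORALL{$u\in V$}
 \STATE Start from $S=\emptyset$, and add a maximizer $v$ of $U_u(S,v)$ to $S$
 until $|S|=\min\{K,p-1\}$. Call the result $\hat N(u)$.
\ENDFOR
\STATE $F\leftarrow\emptyset$
\FOR{$\lambda=w/2,w/4,\dots$, ending with the first value $\lambda\le\kappa/2$}
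 \FORALL{pairs $uv$ with $\dist_F(u,v)\ge q$}
  \STATE $S\leftarrow\{v\}\cup\hat N(u)\cup\hat N(v)\cup\{a:\dist_F(u,a)\le q\}$
  \STATE Choose a design on $S$ with $h_u=h_v$ and no other repetition.
  \STATE Mark $uv$ if $|T(h;u,v)|\ge c_1\lambda/2$, where
  $c_1=(1+e^{2w})^{-mL}\tanh(mw)/w$.
 \ENDFOR
 \STATE Add the marked pairs to $F$, with the signs of their scores. Stop if a
 degree in $F$ exceeds $s$.
\ENDFOR
\STATE Return $\hat E=F$.
\end{algorithmic}
\end{algorithm}

\section{Main theoretical result}
\label{theory}

We use four conditions, with $s\ge2$, $w>0$ and $g\ge3$.
\begin{description}
\item[A1: Sparsity.] The degrees in $G$ are at most $s$, and
  $\sum_v|\theta_{uv}^t|\le w$ for all $u$ and $t$.
\item[A2: Girth.] The graph $G$ has no cycle of length less than $g$.
\item[A3: Variation.] For each edge,
  $\sum_{t<n}|\theta_e^{t+1}-\theta_e^t|^{g-1}\le n\rho^{g-1}$.
\item[A4: Signs.] Each edge is sign-stable.
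\end{description}
In A1 the constant $w$ is arbitrary, so low temperatures are included. Condition
A2 is empty when $g=3$. Condition A3 holds if every step is at most $\rho$, and
it also allows occasional large jumps. Nothing is assumed about covariances or
Fisher information matrices.

\begin{thm}\label{thm:main}
There are constants $C,c>0$, depending only on $(s,w,g)$, with the following
property. Assume A1--A4, let $0<\delta\le1/2$, and suppose that
\begin{equation}\label{eq:cond}
 C\Big(\sqrt{\frac{\log(p/\delta)}n}+\rho^{g-1}\Big)\le\kappa\le w.
\end{equation}
Then Algorithm~\ref{alg} runs in time $O(np^2\log n)$. With probability at least
$1-\delta$, all reported signs are correct and
\[
 \{e:\bar\theta_e\ge\kappa\}\subseteq\hat E\subseteq\{e:\bar\theta_e\ge c\kappa\}.
\]
If $g=3$, condition A4 can be dropped, with the first inclusion and the claim
about signs restricted to sign-stable edges.
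\end{thm}

Condition \eqref{eq:cond} is necessary even in a much smaller class. Let
$\mathcal U$ be the set of sequences that satisfy A1, A2 and A4, and in which
every edge of $G$ has $|\theta_e^{t+1}-\theta_e^t|\le\rho$ and
$|\theta_e^t|\ge\kappa$ at all times. On this class we can also make the drift
term uniform in $g$.

\begin{thm}\label{thm:minimax}
There are constants $c_*,C_*>0$ depending only on $(s,w)$, and $C_g$ depending
only on $(s,w,g)$, such that the following hold for $p\ge g$, $0\le\rho\le w$,
$0<\kappa\le w$ and $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] If $\kappa\le\sqrt{\log p/(5n)}$ or $\kappa\le(c_*\rho)^{g-1}$, then
  every estimator of $G$ fails with probability at least $1/4$ on some member of
  $\mathcal U$.
\item[(b)] If $\kappa\ge C_g\sqrt{\log(p/\delta)/n}+(C_*\rho)^{g-1}$, then some
  estimator recovers the signed graph with probability at least $1-\delta$ on
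  every member of $\mathcal U$.
\item[(c)] Let $s\ge3$ and $\beta_c=\atanh(1/(s-1))$. Suppose that
  $\rho>2\beta_c$ and $w>2s\beta_c$. There is $\kappa_0>0$, independent of $g$,
  such that the conclusion of (a) holds for all $\kappa\le\kappa_0$, all $n$, and
  all $p\ge p_0(s,w,\rho,g)$.
\end{enumerate}
\end{thm}

For a single pair, the effect of fluctuations can be computed exactly. Fix a
pair $uv$, a vector $\theta^0$ of centers and a vector $\beta\ge0$ of
amplitudes, with $\theta^0_{uv}=\beta_{uv}=0$. For $\kappa\in\mathbb R$, let
$\mathcal M(\kappa)$ consist of all sequences with $\theta_{uv}^t=\kappa$ and
$|\theta_e^t-\theta_e^0|\le\beta_e$ for all $t$ and all $e\ne uv$.

\begin{thm}\label{thm:exact}
Fix $p$, $\theta^0$, $\beta$ and $\kappa<\kappa'$. There are tests of
$\mathcal M(\kappa)$ against $\mathcal M(\kappa')$ whose worst-case errors tend
to zero as $n\to\infty$ if and only if
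\[
 \kappa'-\kappa>2\atanh\cor{\beta}.
\]
Otherwise the two worst-case errors sum to at least one, for every test and
every $n$.
\end{thm}

Thus the limit of resolution is set by the ferromagnet whose couplings are the
amplitudes of the fluctuations. It does not depend on $\theta^0$.

\medskip
\noindent{\bf Remarks:}
\begin{enumerate}
\item Let $\theta_e^t=f_e(t/n)$, where the $f_e$ are H\"older with exponent
  $\gamma\le1$ and a fixed constant. The threshold is then of order
  $\sqrt{\log p/n}+n^{-\gamma(g-1)}$. The lower bound applies because each
  coupling in its proof takes at most two values, so that linear interpolation
  gives a H\"older function. For $p$ polynomial in $n$, the static rate is
  attainable exactly when $\gamma\ge1/(2g-2)$. This exponent is $1/4$ for
  arbitrary graphs and $1/6$ for triangle-free graphs. An additional
  $O(\sqrt n)$ jumps per edge do not change the rate.
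\item Parts (b) and (c) of Theorem~\ref{thm:minimax} exhibit two regimes for a
  drift that does not shrink with $n$. If $\rho<1/C_*$, edges of any fixed
  strength can be learned from $O(\log p)$ observations once
  $g\gtrsim\log(1/\kappa)$. In the setting of (c), no girth and no sample size
  suffice.
\item Without A4 the exponent is $2$ for every girth. The upper bound is the
  case $g=3$ of Theorem~\ref{thm:main}. For the lower bound,
  Lemma~\ref{lem:gauge} shows that a two-edge path with couplings $\pm\rho/2$ can
  imitate a single static edge between its ends, of strength
  $\atanh(\tanh^2(\rho/2))$. Both graphs are forests.
\item The rate $n^{-1/2}$ concerns strengths averaged over time. For the graph at
  one instant and Lipschitz couplings, apply Theorem~\ref{thm:main} with $g=3$ to
  a window of length $\ell\asymp n^{2/3}\log^{1/3}p$. In this window each coupling
  moves by $O(\ell/n)$. Under A1, edge strengths of order $(\log p/n)^{1/3}$
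  therefore suffice, without the incoherence and covariance conditions of
  \citet{KX}. Our constants, however, grow very quickly with $s$, which their
  theorem allows to increase with $n$.
\item The sequence $(\theta^t)$ may be random, provided that the observations are
  independent given the whole sequence. The results then apply conditionally,
  with no mixing assumption on the couplings.
\end{enumerate}

A union bound over the windows of a long series gives the following consequence
of Theorem~\ref{thm:main}.

\begin{corol}\label{cor:track}
Suppose that each window of $\ell$ consecutive times satisfies A1--A4, or A1--A3
if $g=3$. Suppose that all nonzero couplings have modulus at least $\kappa$, where
\[
 C\big(\sqrt{\log(np/\delta)/\ell}+\rho^{g-1}\big)\le\kappa\le w.
\]
For each time $\tau$, run Algorithm~\ref{alg} on a window containing $\tau$. With
probability at least $1-\delta$, simultaneously for all $\tau$ and $e$, the value
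$\sign(\theta_e^\tau)\in\{-1,0,1\}$ is reported correctly unless
$\sign(\theta_e^t)$ changes within $\ell$ steps of $\tau$.
\end{corol}

When $\rho^{g-1}\le\kappa/(2C)$, one can take $\ell\asymp\kappa^{-2}\log(np/\delta)$.
Errors at a pair are then confined to the vicinity of its own switching times,
even if its neighbors keep switching.

\section{Proof of the main result}
\label{proof}

Table~\ref{tab} lists the steps. Unless stated otherwise, $C$ denotes a constant
that depends only on $(s,w,g)$ and may differ between occurrences.

\begin{table}[ht]
\centering
\caption{The steps of the argument.}\label{tab}
\begin{tabular}{lp{9.5cm}}
\hline
Lemma~\ref{lem:design} & Matching replaces couplings by increments.\\
Lemma~\ref{lem:screen} & Edges missed by screening are small at almost all times.\\
Proposition~\ref{prop:bias} & Up to the target error, the bias is a small
fraction of the largest strength not yet found.\\
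Lemma~\ref{lem:gauge} & Fluctuations can imitate an edge exactly.\\
\hline
\end{tabular}
\end{table}

\subsection{Proof of Theorem~\ref{thm:main}}

For a pair $e$ and a block $b$, put
\[
 \alpha_e^b=\frac1m\sum_{t\in b}|\theta_e^t|,\qquad
 d_e^b=\max_{t,t'\in b}|\theta_e^t-\theta_e^{t'}|,\qquad
 \tilde\theta_e=\Av\alpha_e^b,
\]
and let $\eta=\sqrt{\log(p/\delta)/n}+\rho^q$. By \eqref{eq:cond} we may assume
$n\ge m$, so $B\ge n/(2m)$. Fewer than $m$ times are discarded, hence
$|\tilde\theta_e-\bar\theta_e|\le wm/n$. H\"older's inequality, A3 and
$d_e^b\le2w$ give
\begin{equation}\label{eq:drift}
 \Av(d_e^b)^q\le2m^q\rho^q,\qquad \Av(d_e^b)^r\le C\rho^q.
\end{equation}
Given the other spins, each spin takes either value with probability at least
$\omega=(1+e^{2w})^{-1}$. By the chain rule, any configuration of $j$ spins has
conditional probability at least $\omega^j$ given the others. In particular,
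\begin{equation}\label{eq:energy}
 \Pm(\Omega_b(h))\ge\omega^{m|S|}.
\end{equation}

We work on the event of Lemma~\ref{lem:hoeffding} in Appendix~\ref{app:a}. On it,
every $U_u(S,v)$ and every $T(h;u,v)$ with $|S|\le L$ is within
$\xi\le C\sqrt{\log(p/\delta)/n}$ of its expectation. Expectations below are
always computed for fixed sets and designs. Because the event is uniform, we may
then substitute the sets chosen by the algorithm.

\begin{lem}\label{lem:design}
Let $h$ be a design on $S$ with $h_u=h_v$, which gives distinct vectors to the
ends of every other edge of $G$ inside $S$. For $e\in E\setminus\{uv\}$ put
\[
 z_e^b=\min\{\alpha_e^b,d_e^b\}\ \text{ if }e\subseteq S,\qquad
 z_e^b=\alpha_e^b\ \text{ otherwise}.
\]
Let $\mathcal Q$ be a family of subsets of $E\setminus\{uv\}$ such that every
self-avoiding path from $u$ to $v$ in $G-uv$ contains a member of $\mathcal Q$.
Define
\[
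 \Theta(h)=\Av\Big[\Pm(\Omega_b(h))\tanh\Big(\sum_{t\in b}\theta_{uv}^t\Big)\Big].
\]
Then, for any block length $m$ that is a power of two,
\[
 |\Em T(h;u,v)-\Theta(h)|\le
 2\Av\Big[\Pm(\Omega_b(h))\sum_{Q\in\mathcal Q}\prod_{e\in Q}2mz_e^b\Big].
\]
\end{lem}

\begin{lem}\label{lem:screen}
Under A1 and A3, on the event above, every node $u$ satisfies
\[
 \Av\Big(\sum_{v\notin\hat N(u)}|\theta_{uv}^{t_b}|\Big)^r\le C\eta.
\]
\end{lem}

Screening may still miss edges of strength about $\eta^{1/r}$, which is far above
$\eta$. The next proposition allows us to find them one scale at a time. For
$F\subseteq E$, let $M_F$ be the largest value of $\tilde\theta_e$ over
sign-stable edges outside $F$, or zero if there are none.

\begin{prop}\label{prop:bias}
Assume A1--A3, and also A4 if $g>3$. Let $F\subseteq E$ and $\dist_F(u,v)\ge q$,
and let $h$ be the design in Algorithm~\ref{alg}. There is $C_1=C_1(s,w,g)$ such
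that, for all $0<\epsilon\le1$,
\[
 |\Em T(h;u,v)-\Theta(h)|\le C_1\big(\epsilon M_F+\epsilon^{-r}\eta\big).
\]
\end{prop}

\begin{proof}
Let $\mathcal I$ be the set of edges of $G-uv$ incident to $u$ or $v$. We first
claim that
\begin{equation}\label{eq:end}
 \Av(z_f^b)^r\le C\eta\qquad\text{for }f\in\mathcal I.
\end{equation}
If $f\subseteq S$, this follows from \eqref{eq:drift}. Otherwise $f$ joins $u$ to
a node outside $\hat N(u)$, or $v$ to a node outside $\hat N(v)$. Since
$\alpha_f^b\le|\theta_f^{t_b}|+d_f^b$, the claim follows from
Lemma~\ref{lem:screen} and \eqref{eq:drift}.

The first and last edges of a self-avoiding path from $u$ to $v$ in $G-uv$ are
distinct members of $\mathcal I$. If $g=3$, then $r=2$, and we take $\mathcal Q$
to be the two-element subsets of $\mathcal I$. Lemma~\ref{lem:design},
\eqref{eq:end} and the Cauchy--Schwarz inequality bound the bias by $C\eta$.

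For general $g$, let $\mathcal Q$ consist of
\begin{enumerate}
\item[(i)] the self-avoiding paths of length $q$ in $F$ that start at $u$;
\item[(ii)] the sets $\{e,f\}$ with $e\ne f$ and $f\in\mathcal I$, where
  $e\notin F$ lies on a path of length at most $q$ from $u$ in $G-uv$.
\end{enumerate}
By A1, $|\mathcal Q|\le C$. Consider a self-avoiding path $P$ from $u$ to $v$ in
$G-uv$. If its first $\min\{q,|P|\}$ edges lie in $F$, then $|P|\ge q$ because
$\dist_F(u,v)\ge q$, so $P$ contains a set of type (i). Otherwise one of these
edges, $e$, is not in $F$. The first or the last edge of $P$ differs from $e$, so
$P$ contains a set of type (ii).

A set of type (i) lies inside $S$. By \eqref{eq:drift} and H\"older's
inequality, it contributes at most $C\rho^q$ to the bound of
Lemma~\ref{lem:design}. For type (ii), we use $z_e^b\le\alpha_e^b\le w$ and
$z\le\epsilon+\epsilon^{-r}z^r$ to get
\[
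 \Av z_e^bz_f^b\le\epsilon\tilde\theta_e+w\epsilon^{-r}\Av(z_f^b)^r
 \le\epsilon M_F+C\epsilon^{-r}\eta.
\]
The last step uses A4 and \eqref{eq:end}. Summing over $\mathcal Q$ completes the
proof.
\end{proof}

We now analyze the rounds. Concavity gives $\tanh(m\alpha)\ge\alpha\tanh(mw)/w$
for $0\le\alpha\le w$. Together with \eqref{eq:energy}, this shows that
\begin{equation}\label{eq:signal}
 |\Theta(h)|\le m\tilde\theta_{uv},\qquad
 \sigma\Theta(h)\ge c_1\tilde\theta_{uv}\ \text{ if $uv$ is sign-stable with sign }\sigma.
\end{equation}
Fix $\epsilon=\min\{1,c_1/(16C_1)\}$. Choose the constant in \eqref{eq:cond} so
large that
\[
 \xi+C_1\epsilon^{-r}\eta\le\frac{c_1\kappa}{32},\qquad
 \frac{wm}n\le\frac{c_1\kappa}{32m}\le\frac\kappa2.
\]

We show by induction that round $\lambda$ starts with $F\subseteq E$ and
$M_F\le2\lambda$. This is true for $\lambda=w/2$. Every round has
$\lambda>\kappa/4$, so Proposition~\ref{prop:bias} gives
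$|T(h;u,v)-\Theta(h)|\le c_1\lambda/4$ for each examined pair.

A marked pair therefore has $|\Theta(h)|\ge c_1\lambda/4$, and its score has the
sign of $\Theta(h)$. By \eqref{eq:signal} it satisfies
$\tilde\theta_{uv}\ge c_1\lambda/(4m)$. It is thus an edge, and if it is
sign-stable it receives the correct sign.

Conversely, let $uv\notin F$ be a sign-stable edge with
$\tilde\theta_{uv}\ge\lambda$. By A2 and $F\subseteq E$ we have
$\dist_F(u,v)\ge q$, so the pair is examined. Its score has modulus at least
$3c_1\lambda/4$, so it is marked. The round ends with $F\subseteq E$ and
$M_F<\lambda$, which closes the induction.

After the last round $M_F<\kappa/2$, so every sign-stable edge with
$\bar\theta_e\ge\kappa$ has been found. Every reported edge has
$\bar\theta_e\ge c_1\kappa/(16m)-wm/n\ge c_1\kappa/(32m)$. Finally, each statistic
takes time $O(n)$ to compute. Screening and each of the $O(\log n)$ rounds use
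$O(p^2)$ statistics. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:exact} and of the lower bounds}

Let $\one_{uv}$ be the unit vector of the pair $uv$. Since
$e^{\kappa x_ux_v}\propto1+x_ux_v\tanh\kappa$, every coupling vector $J$ satisfies
\begin{equation}\label{eq:add}
 \cor{J+\kappa\one_{uv}}=\tanh\big(\kappa+\atanh\cor{J}\big).
\end{equation}

\begin{lem}\label{lem:gauge}
Let $\theta$ be arbitrary, let $\beta\ge0$, and suppose that
$|\tanh\kappa|\le\cor{\beta}$. For $\sigma\in\{-1,1\}^p$ put
$\theta^\sigma_e=\theta_e+\beta_e\sigma_e$. Then $\Pm_{\theta+\kappa\one_{uv}}$
is a mixture of the laws $\Pm_{\theta^\sigma}$.
\end{lem}

\begin{proof}
Choose $\varphi\in[-1,1]$ with $\varphi\cor{\beta}=\tanh\kappa$. Give $\sigma$ a
probability proportional to $(1+\varphi\sigma_u\sigma_v)Z(\theta^\sigma)$. The
mixture is proportional to
\[
 e^{\sum_e\theta_ex_e}\sum_\sigma(1+\varphi\sigma_u\sigma_v)
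 e^{\sum_e\beta_e\sigma_ex_e}
 =e^{\sum_e\theta_ex_e}\,Z(\beta)\,(1+x_ux_v\tanh\kappa),
\]
where we substituted $\sigma_a\mapsto\sigma_ax_a$ in the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\bar\kappa=(\kappa+\kappa')/2$ and $\Delta=(\kappa'-\kappa)/2$. Suppose first
that $\Delta\le\atanh\cor{\beta}$. Apply Lemma~\ref{lem:gauge} independently at
each time, adding $\Delta$ to $\kappa$ or subtracting it from $\kappa'$. This
gives priors on $\mathcal M(\kappa)$ and $\mathcal M(\kappa')$ under both of which
the data are i.i.d.\ from $\Pm_{\theta^0+\bar\kappa\one_{uv}}$. The errors of any
test therefore sum to at least one.

For the converse we need Griffiths' comparison inequality: if
$|J_e|\le\beta_e$ for all $e$, then $|\cor{J}|\le\cor{\beta}$. We recall the
argument of \citet{Ginibre}. Draw $x\sim\Pm_\beta$ and $x'\sim\Pm_J$
independently. Given $\chi_a=x_ax'_a$ for all $a$, the vector $x$ is an Ising
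model with couplings $\beta_e+J_e\chi_e\ge0$, so it has nonnegative correlations.
Hence $\Em[x_ux_v(1\pm\chi_u\chi_v)]\ge0$, which is the inequality.

Now suppose that $\Delta>\atanh\cor{\beta}$, and let
\[
 \psi(x)=x_ux_v\exp\Big(-\bar\kappa x_ux_v-\sum_e\theta_e^0x_e\Big).
\]
Then $\Em\psi(X^t)$ is a positive multiple of $\cor{J\pm\Delta\one_{uv}}$ for some
$J$ with $|J_e|\le\beta_e$. The sign is plus under $\mathcal M(\kappa')$ and minus
under $\mathcal M(\kappa)$. By \eqref{eq:add} and the comparison inequality, the
expectation is positive in the first case and negative in the second. By
compactness it is bounded away from zero. Hoeffding's inequality shows that the
sign of $\sum_t\psi(X^t)$ is a uniformly consistent test.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a) and (c)]
Consider the $\binom p2\ge p\ge3$ static models with a single edge of weight
$\kappa$. The Kullback--Leibler divergence of each from the uniform law is
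$\kappa\tanh\kappa-\log\cosh\kappa\le\kappa^2/2$. If $n\kappa^2\le(\log p)/5$,
Fano's inequality gives an error probability of at least
$1-(n\kappa^2/2+\log2)/\log p>1/4$. This part of the argument is standard
\citep{SW}.

The other claims use one construction. Let $H$ be a graph on $V$ with girth at
least $g$ and maximum degree $s'\le s$, and let $uv$ be one of its edges. For a
scalar $\beta>0$, write $\langle\cdot\rangle_{H-uv,\beta}$ for the model with
coupling $\beta$ on the edges of $H-uv$. Suppose that
\begin{equation}\label{eq:confuse}
 \tanh\kappa\le\cor{H-uv,\beta},\qquad2\beta\le\rho,\qquad s'(\kappa+2\beta)\le w.
\end{equation}
Every sequence on $H-uv$ with couplings in $\{\kappa,\kappa+2\beta\}$ belongs to
$\mathcal U$. So does the static model with coupling $\kappa+\beta$ on $H-uv$ and
$\kappa$ on $uv$. By Lemma~\ref{lem:gauge}, applied independently at each time,
the law of the data under the static model is a mixture of their laws under those
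sequences. The graphs differ, so any estimator fails with probability at least
$1/2$ on some member of $\mathcal U$.

For (a), let $H$ be a $g$-cycle together with isolated nodes. Take $\beta=\rho/6$
and $c_*=\tanh(w)/(6w)$. If $\kappa\le(c_*\rho)^q$, then
$\kappa\le\tanh^q\beta=\cor{H-uv,\beta}$ and $\kappa\le\beta$. Thus
\eqref{eq:confuse} holds.

For (c), fix $\beta$ with $\beta_c<\beta<\min\{\rho/2,w/(2s)\}$, and take
$s$-regular graphs with girth tending to infinity \citep{ErdosSachs}. By
\citet[Lemma~3.1]{MMS}, their average edge correlation at coupling $\beta$
converges to the edge correlation of the plus state on the $s$-regular tree. In
that state two adjacent spins have a law proportional to
$\exp(\beta xx'+y(x+x'))$, where $y$ is the positive solution of
$y=(s-1)\atanh(\tanh\beta\tanh y)$. The limit is therefore
$\tanh(\beta+\atanh(\tanh^2y))$. By \eqref{eq:add}, every sufficiently late graph
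$H$ in the sequence has an edge with $\cor{H-uv,\beta}\ge\frac12\tanh^2y$. After
isolated nodes are added, \eqref{eq:confuse} holds for all
$\kappa\le\kappa_0=\min\{\frac12\tanh^2y,\ w/s-2\beta\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}(b)}

In this subsection $C$ and $c$ depend only on $(s,w)$. To keep them independent of
$g$, we use shorter blocks and compare designs that differ at only two nodes.

Let $m$ now be the smallest power of two that is at least $2s+2$, and let
$L=(q^2+2)(2s)^{q^2+1}$. Consider the statistics $\Av\one_{\Omega_b(h)}$ and
$T(h;u,v)$ for all designs on at most $L$ nodes. By Lemma~\ref{lem:hoeffding},
with probability at least $1-\delta$ all of them are within $\xi$ of their
expectations. The estimator returns the signed graph of any
$\theta'\in\mathcal U$ whose expectations are all within $\xi$ of the observed
values. It suffices to show that two members $\theta,\theta'$ of $\mathcal U$
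whose expectations agree to within $2\xi$ have the same signed graph. Primes will
refer to $\theta'$.

Call a pair {\it disputed} if its sign in $\{-1,0,1\}$ differs between the two
models. Suppose that a pair $e_0$ with endpoint $u_0$ is disputed. Let
$H=G\cup G'$, and let $S$ be the ball of radius $q^2+1$ about $u_0$ in $H$. The
degrees in $H$ are at most $2s$, so $|S|\le L$, and some design $h^0$ on $S$
properly colors $H[S]$ with $2s+1$ vectors. For an edge $e$ of $H[S]$, obtain $h^e$
from $h^0$ by giving both ends of $e$ the same unused vector. Then
Lemma~\ref{lem:design} applies to $h^e$ in both models.

Write $\pi_b=\Pm(\Omega_b(h^0))$. Both $\Omega_b(h^0)$ and $\Omega_b(h^e)$ are
contained in the event that the block matches $h^0$ outside $e$. Given that event,
each has probability at least $\omega^{2m}$. Hence
\begin{equation}\label{eq:compare}
 \omega^{2m}\pi_b\le\Pm(\Omega_b(h^e))\le\omega^{-2m}\pi_b,
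\end{equation}
and likewise under $\theta'$. Define
\[
 W=\Av(\pi_b+\pi'_b)\ge2\omega^{mL},\qquad
 \Lambda_e=W^{-1}\Av\big(\pi_b\alpha_e^b+\pi'_b\alpha'^{\,b}_e\big)\le w.
\]
For $0\le j\le q$, let $Y_j$ be the maximum of $\Lambda_e$ over disputed pairs with
both ends within distance $1+jq$ of $u_0$ in $H$.

Since $\kappa\le w$, a large $C_g$ ensures that $n\ge m$ and $2\xi\le W/3$. As
$|\Av\pi_b-\Av\pi'_b|\le2\xi$, both averages are at least $W/3$. The pair $e_0$ is
an edge in one of the models, so $Y_0\ge\kappa/3$. Also
$\rho\le\max\{1,w\}/C_*$, so a large $C_*$ makes $\rho$ as small as we need.

Let $j<q$, and let $e=uv$ attain $Y_j$. Since $e$ is disputed,
$\Theta(h^e)\Theta'(h^e)\le0$. By \eqref{eq:compare} and the concavity of $\tanh$,
\begin{equation}\label{eq:gap}
 |\Theta(h^e)-\Theta'(h^e)|=|\Theta(h^e)|+|\Theta'(h^e)|\ge cWY_j.
\end{equation}

To bound the bias under $\theta$, let $\mathcal Q$ consist of two kinds of
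self-avoiding paths in $G-e$: those of length $q$ that start at $u$, and those from
$u$ to $v$ of length $\ell\in[2,q-1]$. All of them stay within distance $1+(j+1)q$
of $u_0$, and all their edges have $z^b_f\le m\rho$.

A path of the second kind forms with $e$ a cycle shorter than $g$. If such a path
exists, then $e\notin G$, and hence $e\in G'$. By A2 for $G'$, some edge $f$ of the
path is absent from $G'$. This edge is disputed, so
$\Av\pi_bz_f^b\le\Av\pi_b\alpha_f^b\le WY_{j+1}$.

There are at most $s^\ell$ paths of length $\ell$ from $u$. Lemma~\ref{lem:design}
and \eqref{eq:compare} now give
\[
 |\Em T(h^e;u,v)-\Theta(h^e)|\le2\omega^{-2m}W
 \Big[(2sm^2\rho)^q+2sm\,Y_{j+1}\sum_{\ell\ge2}(2sm^2\rho)^{\ell-1}\Big].
\]
The same bound holds under $\theta'$. Combining these bounds with \eqref{eq:gap},
for $2sm^2\rho\le1/2$ we obtain
\[
 Y_j\le C\rho\,Y_{j+1}+(C\rho)^q+C\xi/W.
\]
Iterate this $q$ times, using $C\rho\le1/2$ and $Y_q\le w$. The result is
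\[
 \kappa/3\le Y_0\le(w+2)(C\rho)^q+2C\xi/W.
\]
This contradicts the hypothesis on $\kappa$ when $C_*\ge3(w+2)C$ and $C_g$ is large
enough. \hfill$\Box$

\section{Numerical illustration}
\label{numerics}

The obstruction can be checked by hand. On the path $1$--$2$--$3$, let the two
couplings both equal $0.5$ or both equal $1.5$. Make the choice afresh at each
time, with probabilities proportional to $\cosh^2(0.5)$ and $\cosh^2(1.5)$, which
are about $0.187$ and $0.813$. By the proof of Lemma~\ref{lem:gauge}, the
observations are i.i.d.\ from the triangle with $\theta_{12}=\theta_{23}=1$ and
$\theta_{13}=\frac12\log\cosh1\approx0.217$.

Table~\ref{tab:num} gives the strength of the false edge on longer paths. The
entries are evaluations of the formula, and no simulation is involved.

\begin{table}[ht]
\centering
\caption{The strength $\atanh(\tanh^{g-1}(\rho/2))$ of an edge imitated by a path
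of length $g-1$.}\label{tab:num}
\begin{tabular}{lccc}
\hline
 & $g=3$ & $g=4$ & $g=6$\\
\hline
$\rho=1$ & $0.217$ & $0.099$ & $0.021$\\
$\rho=0.2$ & $9.9\times10^{-3}$ & $9.9\times10^{-4}$ & $9.8\times10^{-6}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For bounded-degree Ising models with sign-stable edges, the cost of time variation
is the average $(g-1)$-th power of the increments. When this quantity is below the
sampling error, the graph can be learned at the rate of the static problem.

Several questions remain. The constants in Theorem~\ref{thm:main} are far too
large for Algorithm~\ref{alg} to be practical, and the best dependence on $s$, $w$
and $g$ is unknown. We have no efficient version of the estimator in
Theorem~\ref{thm:minimax}(b). The critical drift for recovering a whole graph of
large girth has only been placed between $1/C_*$ and $2\beta_c$. Finally, our
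proofs use the absence of external fields. A field acts as an edge to one common
extra node and so creates triangles, which suggests that rough fields reduce the
exponent to $2$.

\appendix
\section{Large deviation inequalities}
\label{app:a}

\begin{lem}\label{lem:hoeffding}
Fix $m\le n$ and $L$, and let $0<\delta\le1/2$. There is a deterministic
$\xi\le C(m,L)\sqrt{\log(p/\delta)/n}$ such that, with probability at least
$1-\delta$, all the statistics $U_u(S,v)$, $T(h;u,v)$ and
$\Av\one_{\Omega_b(h)}$ with $|S|\le L$ are within $\xi$ of their expectations.
\end{lem}

\begin{proof}
The weights in \eqref{eq:gain} sum to
$\sum_\zeta n_\zeta^+n_\zeta^-/(m(n_\zeta^++n_\zeta^-))\le1/4$, where the sum is
over nonempty strata. Hence $|\Psi_b(y)|\le1$ on $[-1,1]^b$. Each statistic is thus
an average of $B\ge n/(2m)$ independent variables in $[-1,1]$. The number of
statistics is $N\le C(m,L)p^{L+2}$. Hoeffding's inequality and a union bound give
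the claim with $\xi=\sqrt{2\log(2N/\delta)/B}$.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:design}}

Fix a block, and put $\chi_a^t=X_a^tX_a^{t_b}$ for all $a\in V$ and $t\in b$. The
event $\Omega_b(h)$ is determined by $\chi$. Substitute $X_a^t=\chi_a^tX_a^{t_b}$
in the joint law of the block. This shows that, given $\chi$, the vector $X^{t_b}$
has law $\Pm_J$, where
\[
 J_{aa'}=\sum_{t\in b}\theta_{aa'}^t\chi_a^t\chi_{a'}^t.
\]
We always have $|J_e|\le m\alpha_e^b$. On $\Omega_b(h)$ we have
$J_{uv}=\sum_{t\in b}\theta_{uv}^t$. For any other edge $aa'$ inside $S$, the
vectors $\chi_a$ and $\chi_{a'}$ are orthogonal. We may then subtract
$\theta_{aa'}^{t_b}$ from each $\theta_{aa'}^t$ in the sum, which gives
$|J_{aa'}|\le md_{aa'}^b$. Hence $|J_e|\le mz_e^b$ for all $e\in E\setminus\{uv\}$.

Next we introduce bonds as in \citet{ES}. Draw $x\sim\Pm_J$. Given $x$, open each
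edge $e\ne uv$ independently with probability $p_e\one\{J_ex_e>0\}$, where
$p_e=1-e^{-2|J_e|}\le2|J_e|$. Because
\[
 e^{J_ex_e}=e^{|J_e|}\big(1-p_e+p_e\one\{J_ex_e>0\}\big),
\]
the law of $x$ given the bonds is proportional to $e^{J_{uv}x_ux_v}$ on the set
where $J_ex_e>0$ for all open $e$.

Suppose that no open path joins $u$ to $v$. Flipping the open cluster of $u$
preserves this set and reverses $x_ux_v$. The conditional mean of $x_ux_v$ is then
$\tanh J_{uv}$. If an open path does join $u$ to $v$, all edges of some
$Q\in\mathcal Q$ are open. For a given $Q$ this has probability at most
$\prod_{e\in Q}p_e$. Therefore, on $\Omega_b(h)$,
\[
 |\cor{J}-\tanh J_{uv}|\le2\sum_{Q\in\mathcal Q}\prod_{e\in Q}2mz_e^b.
\]
Integrate over $\chi$ on $\Omega_b(h)$, and average over blocks. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:screen}}

We may assume $p-1>K$, since otherwise the sum in the lemma is empty. Fix $u$, and
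let
\[
 \mu_t=\Em[X_u^t\mid X_{V\setminus u}^t]=\tanh\Big(\sum_v\theta_{uv}^tX_v^t\Big).
\]
For $|S|\le K$, define
\begin{align*}
 R_b&=\sum_{v\notin S}|\theta_{uv}^{t_b}|,& A(S)&=\Av R_b^r,&
 \Phi(S)&=\Av\Em\|(I-\Pi_S)\mu\|^r,\\
 D_b&=\sum_vd_{uv}^b,& D&=\Av D_b^r,&
 \Gamma(S,v)&=\Av\Em\|(\Pi_{S\cup v}-\Pi_S)\mu\|^r.
\end{align*}
By \eqref{eq:drift}, $D\le C\rho^q$. We shall prove that
$c_0A(\hat N(u))\le8(D+\xi)$, which implies the lemma.

\paragraph{Step 1: the potential.}
Within a stratum, $|\mu_i-\mu_j|\le2(R_b+D_b)$. Pythagoras' theorem and the
inequality $(a+a')^k\ge a^k+a'^k$ for $a,a'\ge0$ then give
\begin{equation}\label{eq:potential}
 0\le\Phi(S)\le4^r(A(S)+D),\qquad\Phi(S)-\Phi(S\cup v)\ge\Gamma(S,v).
\end{equation}

\paragraph{Step 2: the statistic estimates the gain.}
Condition on all spins other than $u$ in the block. The coefficients of $\Psi_b$
are then fixed, and the $X_u^t$ are independent with means $\mu_t$. Since $\Psi_b$
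is multilinear, its conditional mean is $\Psi_b(\mu)$.

We bound the total weight of the deleted terms. In \eqref{eq:gain} the total weight
is at most $1/4$. Terms with $i=i'$ or $j=j'$ have weight at most $1/m$ per
stratum, hence at most $2^K/m$ in all. Terms in which a specified index equals a
specified time have total weight at most $1/m$. In the $k$-th power, the deleted
weight is therefore at most
\[
 \frac{k2^K}m+16\binom k2\frac1{4m}\le\frac{3k^22^K}m\le\frac{c_0}{8\cdot4^r}.
\]
Each product of $r$ differences of $\mu$ has modulus at most $4^r(R_b^r+D_b^r)$.
Thus
\begin{equation}\label{eq:ubias}
 |\Em U_u(S,v)-\Gamma(S,v)|\le\frac{c_0}8(A(S)+D).
\end{equation}

\paragraph{Step 3: some neighbor has a large gain.}
Consider a block with $R_b>0$. Put $y_t=\sum_{v\notin S}\theta_{uv}^{t_b}X_v^t$, and
let $\mu^0$ be $\mu$ with $\theta^t$ replaced by $\theta^{t_b}$. Then
$\|\mu-\mu^0\|\le D_b$ and $\|y\|\le R_b$.

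On $[-w,w]$ we have $\tanh'\ge\nu$. Two times in the same stratum therefore satisfy
$(\mu_i^0-\mu_j^0)(y_i-y_j)\ge\nu(y_i-y_j)^2$. Summing within strata gives
\[
 \big((I-\Pi_S)\mu,y\big)\ge\nu\|(I-\Pi_S)y\|^2-D_bR_b.
\]
The vector $(X_v^t)_{t\in b}$ has norm one and lies in the range of
$\Pi_{S\cup v}$. Hence the left side is at most
$R_b\max_{v\in N(u)\setminus S}\|(\Pi_{S\cup v}-\Pi_S)\mu\|$.

Choose $v^*\in N(u)\setminus S$ with $|\theta_{uv^*}^{t_b}|\ge R_b/s$. Given all
other spins, $\Pi_S$ is fixed and the $X_{v^*}^t$ are independent with variances at
least $\nu$. The rank of $\Pi_S$ is at most $2^K\le m/2$, so
$\Em\|(I-\Pi_S)y\|^2\ge\nu R_b^2/(2s^2)$. Consequently
\[
 \frac{\nu^2R_b}{2s^2}\le D_b+\Em\max_{v\in N(u)\setminus S}
 \|(\Pi_{S\cup v}-\Pi_S)\mu\|.
\]
Take $r$-th powers, apply Jensen's inequality, and bound the maximum by a sum. This
yields
\[
 \Big(\frac{\nu^2}{4s^2}\Big)^rR_b^r\le D_b^r+
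 \sum_{v\in N(u)\setminus S}\Em\|(\Pi_{S\cup v}-\Pi_S)\mu\|^r,
\]
which is also true when $R_b=0$. Averaging over blocks, we obtain
\begin{equation}\label{eq:large}
 \max_v\Gamma(S,v)\ge c_0A(S)-D.
\end{equation}

\paragraph{Step 4: counting the steps.}
Let $S_0\subset\dots\subset S_K=\hat N(u)$ be the greedy sets, and suppose that
$c_0A(S_K)>8(D+\xi)$. The function $A$ is nonincreasing, so the same inequality
holds at every $S_j$. In particular $D\le A(S_j)$. By \eqref{eq:ubias} and
\eqref{eq:large}, the node $v$ added to $S_j$ satisfies
\[
 \Gamma(S_j,v)\ge c_0A(S_j)-D-\frac{c_0}4(A(S_j)+D)-2\xi\ge\frac{c_0}2A(S_j).
\]
By \eqref{eq:potential}, this step lowers $\Phi$ by at least $c_0A(S_j)/2$, while
$\Phi(S_j)\le2\cdot4^rA(S_j)$. At most $4^{r+1}/c_0$ steps can therefore start
from the same value of $A$.

That value depends only on $S_j\cap N(u)$, and it is zero once $S_j\supseteq N(u)$.
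So $A(S_j)$ takes at most $s$ positive values. It follows that
$K\le4^{r+1}s/c_0$, contrary to the definition of $K$. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem[Ahmed and Xing(2009)]{AX}
A.~Ahmed and E.~P. Xing. Recovering time-varying networks of dependencies in
social and biological studies. {\it Proc. Natl. Acad. Sci.}, 106, 2009.

\bibitem[Bresler(2015)]{Bresler}
G.~Bresler. Efficiently learning Ising models on arbitrary graphs. In {\it STOC},
2015.

\bibitem[Bresler et~al.(2013)]{BMS}
G.~Bresler, E.~Mossel and A.~Sly. Reconstruction of Markov random fields from
samples: some observations and algorithms. {\it SIAM J. Comput.}, 42, 2013.

\bibitem[Edwards and Sokal(1988)]{ES}
R.~G. Edwards and A.~D. Sokal. Generalization of the
Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm.
{\it Phys. Rev. D}, 38, 1988.

\bibitem[Erd\H{o}s and Sachs(1963)]{ErdosSachs}
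P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler
Knotenzahl. {\it Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg}, 12, 1963.

\bibitem[Fattahi and G\'omez(2023)]{FG}
S.~Fattahi and A.~G\'omez. Solution path of time-varying Markov random fields with
discrete regularization. arXiv:2307.13750, 2023.

\bibitem[Ginibre(1970)]{Ginibre}
J.~Ginibre. General formulation of Griffiths' inequalities. {\it Comm. Math.
Phys.}, 16, 1970.

\bibitem[Klivans and Meka(2017)]{KM}
A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. In
{\it FOCS}, 2017.

\bibitem[Kolar et~al.(2010)]{KSAX}
M.~Kolar, L.~Song, A.~Ahmed and E.~P. Xing. Estimating time-varying networks.
{\it Ann. Appl. Stat.}, 4, 2010.

\bibitem[Kolar and Xing(2009)]{KX}
M.~Kolar and E.~P. Xing. Sparsistent estimation of time-varying discrete Markov
random fields. arXiv:0907.2337, 2009.

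\bibitem[Kolar and Xing(2012)]{KX12}
M.~Kolar and E.~P. Xing. Estimating networks with jumps. {\it Electron. J. Stat.},
6, 2012.

\bibitem[Montanari et~al.(2012)]{MMS}
A.~Montanari, E.~Mossel and A.~Sly. The weak limit of Ising models on locally
tree-like graphs. {\it Probab. Theory Related Fields}, 152, 2012. arXiv:0912.0719.

\bibitem[Netrapalli et~al.(2010)]{NBSS}
P.~Netrapalli, S.~Banerjee, S.~Sanghavi and S.~Shakkottai. Greedy learning of
Markov network structure. In {\it Allerton Conference}, 2010.

\bibitem[Nishimori(1981)]{Nishimori}
H.~Nishimori. Internal energy, specific heat and correlation function of the
bond-random Ising model. {\it Prog. Theor. Phys.}, 66, 1981.

\bibitem[Ravikumar et~al.(2010)]{RWL}
P.~Ravikumar, M.~J. Wainwright and J.~D. Lafferty. High-dimensional Ising model
selection using $\ell_1$-regularized logistic regression. {\it Ann. Statist.}, 38,
2010.

\bibitem[Robins et~al.(2009)]{RTLV}
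J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax
rates. {\it Electron. J. Stat.}, 3, 2009.

\bibitem[Santhanam and Wainwright(2012)]{SW}
N.~P. Santhanam and M.~J. Wainwright. Information-theoretic limits of selecting
binary graphical models in high dimensions. {\it IEEE Trans. Inform. Theory}, 58,
2012.

\bibitem[Tran et~al.(2020)]{TAJ}
N.~Tran, O.~Abramenko and A.~Jung. On the sample complexity of graphical model
selection from non-stationary samples. {\it IEEE Trans. Signal Process.}, 68, 2020.
arXiv:1701.04724.

\bibitem[Vuffray et~al.(2016)]{VMLC}
M.~Vuffray, S.~Misra, A.~Y. Lokhov and M.~Chertkov. Interaction screening:
efficient and sample-optimal learning of Ising models. In {\it NIPS}, 2016.

\bibitem[Wang et~al.(2008)]{WBCL}
L.~Wang, L.~D. Brown, T.~T. Cai and M.~Levine. Effect of mean on variance function
estimation in nonparametric regression. {\it Ann. Statist.}, 36, 2008.

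\bibitem[Zhou et~al.(2010)]{ZLW}
S.~Zhou, J.~Lafferty and L.~Wasserman. Time varying undirected graphs. {\it Mach.
Learn.}, 80, 2010.

\end{thebibliography}

\end{document}
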